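# On the exact worst-case rate of Adversary Robust Consensus under sector-bounded joint-agent interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angeli and Manfredi proved that cooperative Lipschitz networks built from joint-agent interactions reach consensus despite malicious agents, provided the associated Petri Net is robustly consensuable. We determine the speed that this condition guarantees. Suppose the interactions obey linear gain bounds $0<\alpha\le\beta$, there are $n\ge2$ healthy agents, and the smallest controlled siphon has $\sigma$ agents. Then disagreement decays, under every attack, at the exponential rate $\beta r^d$ or faster, where $d=\max\{n-\sigma,\lfloor n/2\rfloor\}$ and $r+\dots+r^d=\alpha/\beta$. For every $\sigma\le(n+1)/2$, some network attains this rate. For sector-bounded protocols on nets of $N\ge3f+1$ agents that tolerate any $f\ge1$ Byzantine agents, the exact worst-case rate is given by the same formula with $d=N-2f-1$. Without linear bounds, we prove convergence, uniformly on bounded sets, for all continuous networks that satisfy a sign condition at the extreme agents. Neither cooperativity nor Lipschitz continuity is required.

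## 1 Introduction and motivations

Distributed averaging has been studied since [11], and the connectivity that it needs is well understood [10]. Its speed has also received much attention. Angeli and Bliman [4] estimated the contraction rate of linear discrete-time systems in which information flows down a fixed hierarchy from a fixed root. If the root may change at every step, averaging with weights at least $\alpha$ reaches precision $\varepsilon$ in $O(n\alpha^{-n}\log(1/\varepsilon))$ steps [5]. Exponential estimates for non-monotone networks without faults are given in [9].

When some agents are faulty, the usual remedy is to discard extreme values before averaging [6]. Tight graph conditions for this approach were found by LeBlanc and coworkers [8] for *malicious* agents, which send one value to all their neighbours. Vaidya, Tseng and Liang [13] did the same for *Byzantine* agents, which may send different values. Discontinuous protocols with finite-time convergence are studied in [12].

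Joint-agent interactions [2] provide a more flexible language. An agent reacts to a group only if the whole group lies on one side of it, and the list of groups forms a Petri Net. The main theorem of Angeli and Manfredi [1] states that a condition on the siphons of this net, called *robust consensuability*, yields consensus among the healthy agents under bounded malicious inputs. Siphon criteria for Byzantine agents followed in [3]. The proof in [1] is a limit-set argument for cooperative Lipschitz equations, and it does not bound how long an adversary can postpone agreement. We are not aware of a published rate for general joint-agent networks.

This paper keeps the topological hypothesis of [1] and strengthens the theorem in three ways.

1. Cooperativity, Lipschitz continuity and the special form of the equations are replaced by continuity and a sign condition. Convergence is uniform over bounded sets of initial states and attacks (Theorem 1).
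2. Under linear gain bounds, we obtain an explicit exponential rate and a bound on the total disagreement. Both depend on the net only through $n$ and the size $\sigma$ of its smallest controlled siphon. Both are attained whenever $\sigma\le(n+1)/2$ (Theorem 2).
3. For sector-bounded protocols on nets that tolerate any $f$ Byzantine agents, we find the exact worst-case rate (Theorem 3).

Optimality always refers to the worst net and protocol with the given parameters. A particular network may be much faster.

The constant in our rate is not new. It is the spectral gap of the comparison matrix of [4], and our slowest networks reproduce that comparison system. What is new is that the same constant governs networks with no fixed root or hierarchy, where the adversary influences at every instant which agents are attracted and in which direction. We prove this with a Lyapunov function that maximizes over the ways of removing extreme agents successively. Geometrically weighted sums of sorted states were used earlier, for cut-balanced systems, by Hendrickx and Tsitsiklis [7].

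As an illustration, take four healthy agents, a faulty agent $5$, and the interactions
$$\{1\}\to2,\quad\{2\}\to3,\quad\{3\}\to4,\quad\{4\}\to2,\quad\{4\}\to3,\quad\{4,5\}\to1 .$$
Let each healthy agent move with its strongest upward pull minus its strongest downward pull, starting from $x_1\le\dots\le x_4$. If agent $5$ stays above the others, disagreement decays at least as fast as $e^{-t}$. If it stays with agent $1$, the rate drops to $0.1607\ldots$ By Theorem 2, no attack on any robustly consensuable net with four healthy agents gives a smaller rate for this rule.

## 2 Problem formulation

A set $\mathcal N$ of $N$ agents is partitioned into healthy agents $H$ and faulty agents $F$, with $n:=|H|\ge2$. The healthy agents obey
$$\dot x_i=\psi_i(x),\qquad i\in H, \tag{1}$$
while $x_F(\cdot)$ is an exogenous signal. We write
$$M=\max_{i\in H}x_i,\qquad m=\min_{i\in H}x_i,\qquad D=M-m .$$

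**Definition 1** (after [1]). Network (1) achieves *robust consensus* if, for every bounded measurable $x_F(\cdot)$, every maximal solution exists for all $t\ge0$ and $x_H(t)$ converges to a multiple of $\mathbf 1$.

A *joint-agent interaction* is a pair $I\to i$ with $\emptyset\ne I\subset\mathcal N\setminus\{i\}$. Fix a list of interactions and put
$$\varphi_{I\to i}(x)=\Big(\min_{j\in I}x_j-x_i\Big)_+-\Big(x_i-\max_{j\in I}x_j\Big)_+ .$$
The *upward* and *downward pulls* on agent $i$ are
$$u_i=\max_{I\to i}\,(\varphi_{I\to i})_+,\qquad v_i=\max_{I\to i}\,(-\varphi_{I\to i})_+ ,$$
where an empty maximum is zero. The theorem of [1] is proved for networks
$$\dot x_i=\Phi_i\big((\varphi_{I\to i}(x))_{I\to i}\big), \tag{2}$$
where $\Phi_i$ is locally Lipschitz and non-decreasing, $\Phi_i(0)=0$, and $\Phi_i$ is strictly increasing in each argument at $0$.

We shall only need a *sign condition* on the extreme agents. For all $x$ and all $i\in H$,
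$$\begin{aligned}x_i=M&\ \Rightarrow\ \psi_i(x)\le0,\ \text{ strictly if }v_i>0,\\ x_i=m&\ \Rightarrow\ \psi_i(x)\ge0,\ \text{ strictly if }u_i>0.\end{aligned} \tag{3}$$
Its quantitative version is a property of trajectories, so it also covers time-varying and discontinuous rules.

**Definition 2.** Let $\rho,\omega:[0,\infty)\to[0,\infty)$ be non-decreasing and vanish at $0$. Assume that $\rho(s)>0$ for $s>0$ and that $\omega$ is continuous at $0$. A trajectory on $[0,\infty)$, with $x_H$ locally absolutely continuous and $x_F$ arbitrary, *has gains* $(\rho,\omega)$ if
$$\rho(u_i)-\omega(x_i-m)\ \le\ \dot x_i\ \le\ \omega(M-x_i)-\rho(v_i) \tag{4}$$
for all $i\in H$ and almost all $t$. It *has linear gains* $(\alpha,\beta)$ if this holds with $\rho(s)=\alpha s$ and $\omega(s)=\beta s$, where $0<\alpha\le\beta$.

A related condition, which does not refer to $H$, is the *sector condition*
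$$\alpha u_i-\beta v_i\ \le\ \dot x_i\ \le\ \beta u_i-\alpha v_i . \tag{5}$$
It holds for additive rules $\dot x_i=\sum_{I\to i}a_{I,i}\,\varphi_{I\to i}$ whose coefficients are at least $\alpha$ and sum to at most $\beta$. It also holds for
$$\dot x_i=\beta u_i-\alpha v_i, \tag{6}$$
which is a cooperative Lipschitz network of the form (2).

## 3 Petri Net background

The Petri Net of the network has one place for each agent. Each interaction $I\to i$ is a transition with input places $I$ and output place $i$. The next two notions are from [1]. We need them only for sets of healthy agents.

**Definition 3.** Let $F'\subset F$. A non-empty set $S\subset H$ is an *$F'$-controlled siphon* if $I\cap(S\cup F')\neq\emptyset$ for every transition $I\to i$ with $i\in S$. The set $F'$ is its *switch*. For $F'=\emptyset$, the set $S$ is a *siphon*.

**Definition 4.** The net is *robustly consensuable* with respect to $F$ if $H$ is a siphon and there are no two disjoint controlled siphons with disjoint switches.

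Suppose $H$ is a siphon. Then every transition into $i\in H$ has a healthy input, so $u_i\le M-x_i$ and $v_i\le x_i-m$. Hence (5) implies linear gains.

Moreover, every network (2) then satisfies (3). Indeed, if $x_i=M$, all arguments of $\Phi_i$ are non-positive, and one of them is negative when $v_i>0$. The case $x_i=m$ is symmetric. This remains true if $\varphi_{I\to i}$ is replaced by any continuous function with the same sign.

Let $\sigma$ be the least cardinality of an $F$-controlled siphon, and define
$$d=\max\{n-\sigma,\lfloor n/2\rfloor\},\qquad \kappa=n-1-d .$$
Then $1\le d\le n-1$, $0\le\kappa<\sigma$ and $\kappa+1\le n-\kappa$.

For $0<\alpha\le\beta$ and any integer $d\ge1$, define $r_d\in(0,1]$ and $\lambda_d$ by
$$r_d+r_d^2+\dots+r_d^d=\frac\alpha\beta,\qquad \lambda_d=\beta\,r_d^{\,d}. \tag{7}$$
Both decrease with $d$. Comparison with the infinite geometric series gives $r_d>\alpha/(\alpha+\beta)$.

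For Byzantine agents we use a stronger condition, of the kind considered in [3, 13].

**Definition 5.** The net is *$f$-Byzantine consensuable* if every transition has at least $f+1$ inputs and, for every $F$ with $|F|\le f$, any two $F$-controlled siphons in $\mathcal N\setminus F$ intersect.

## 4 Main results and proofs

The first result contains the main theorem of [1].

**Theorem 1.** *Let the net be robustly consensuable with respect to $F$.*

*(i) Along every trajectory with gains $(\rho,\omega)$, $M$ is non-increasing and $m$ is non-decreasing. For all $\Delta,\varepsilon>0$ there is a time $T$, depending only on $n,\rho,\omega,\Delta,\varepsilon$, such that $D(0)\le\Delta$ implies $D(T)<\varepsilon$.*

*(ii) Every continuous network (1) that satisfies (3) achieves robust consensus. Convergence is uniform over initial states and inputs with values in a given bounded set.*

*Conversely, if the net is not robustly consensuable, no network (2) on it achieves robust consensus.*

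The converse is a standard argument, included for completeness. Our main result is the following.

**Theorem 2.** *Let the net be robustly consensuable with respect to $F$, and let $d=\max\{n-\sigma,\lfloor n/2\rfloor\}$. Every trajectory with linear gains $(\alpha,\beta)$ satisfies*
$$D(t)\le\Big(1+\frac\alpha\beta\Big)e^{-\lambda_dt}D(0)\qquad(t\ge0), \tag{8}$$
$$\int_0^\infty D(t)\,dt\le\frac{(1+\beta/\alpha)^d-1}{\beta}\,D(0). \tag{9}$$

*Moreover, let $n\ge2$, $1\le\sigma\le(n+1)/2$, $|F|\ge0$ and $0<\alpha\le\beta$ be given. There is a robustly consensuable net with these parameters on which (6), under a constant attack, has a solution with $D(t)=e^{-\lambda_dt}D(0)>0$. Another solution, with $D(0)>0$, gives equality in (9).*

Taking $\sigma=1$ shows that $\lambda_{n-1}$ is exactly the rate that robust consensuability alone guarantees under linear gains.

In the next statement, each healthy agent computes $u_i$ and $v_i$ from the values it receives.

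**Theorem 3.** *Let $f\ge1$, $N\ge3f+1$ and $0<\alpha\le\beta$. Suppose the net is $f$-Byzantine consensuable, at most $f$ agents are Byzantine, and the others satisfy (5). Then*
$$D(t)\le\Big(1+\frac\alpha\beta\Big)e^{-\lambda_{N-2f-1}\,t}D(0).$$
*For all such $f,N,\alpha,\beta$, network (6) attains this rate on some $f$-Byzantine consensuable net, under an attack by $f$ agents.*

The statements about attainment are proved in Section 5. The rest is proved here, after two lemmas.

Let $y_1\le\dots\le y_n$ be the sorted healthy states. The first lemma contains all the information that we need from the net.

**Lemma 1.** *Let the net be robustly consensuable. For every $x$ there is $\theta\in[y_{\kappa+1},y_{n-\kappa}]$ such that the intervals $(x_i-v_i,x_i]$, $i\in H$, cover $(\theta,M]$, and the intervals $[x_i,x_i+u_i)$, $i\in H$, cover $[m,\theta)$.*

**Proof.** Call $\xi\le M$ *upper-closed* if it lies in none of the intervals $(x_i-v_i,x_i]$. For such $\xi$, let $S=\{i\in H:x_i\ge\xi\}$, which is non-empty. If $i\in S$ and $I\to i$, then $\max_{j\in I}x_j\ge x_i-v_i\ge\xi$. Thus $S$ is a controlled siphon with switch $\{j\in F:x_j\ge\xi\}$. In particular $|S|\ge\sigma>\kappa$, so $\xi\le y_{n-\kappa}$.

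Define *lower-closed* levels $\xi'\ge m$ symmetrically. They satisfy $\xi'\ge y_{\kappa+1}$. If $\xi'<\xi$, the two siphons would be disjoint and would have disjoint switches. Hence $\xi\le\xi'$.

Let $\theta$ be the supremum of $y_{\kappa+1}$ and all upper-closed levels. Then $\theta\le y_{n-\kappa}$, no level above $\theta$ is upper-closed, and no level below $\theta$ is lower-closed. ∎

The adversary may move $\theta$ abruptly, so the Lyapunov function must not depend on it. A *peeling* $\pi$ is a sequence of pairs of ranks $(j_s,k_s)$, $0\le s\le d$, such that:

- $(j_s,k_s)=(1+s,n-s)$ for $0\le s\le\kappa$;
- each later pair is obtained from its predecessor either by raising $j$ by one or by lowering $k$ by one.

Thus $j_s<k_s$ for $s<d$, and $j_d=k_d$. The widths $w_s=y_{k_s}-y_{j_s}$ satisfy $w_0=D$ and $w_d=0$. Fix $r>0$ with $r+\dots+r^d\le1$, and define
$$V^\pi=\sum_{s<d}r^sw_s,\qquad V=\max_\pi V^\pi,\qquad C=\sum_{s<d}r^s .$$
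Clearly $D\le V\le CD$. We can also write $V^\pi=\sum_k(p_k-q_k)y_k$, where
$$p_k=\sum_{s<d:\ k_s=k}r^s,\qquad q_k=\sum_{s<d:\ j_s=k}r^s .$$
Given $\theta$, let $g_l^+$ and $g_l^-$ be the lengths of the parts of $[y_l,y_{l+1}]$ above and below $\theta$.

**Lemma 2.** *Every peeling $\pi$ has the following properties.*

*(a) $0=p_1\le\dots\le p_n$ and $q_1\ge\dots\ge q_n=0$.*

*(b) For every $\theta\in[y_{\kappa+1},y_{n-\kappa}]$,*
$$G^\pi:=\sum_{s<d}r^s\big(g^+_{k_s-1}+g^-_{j_s}\big)\ \ge\ V^\pi-\frac{V-D}{r}.$$

**Proof.** (a) Since $k_s>j_s\ge1$ for $s<d$, we have $p_1=0$. Let $k<n$ and $p_k>0$. The sequence $k_s$ starts at $n$ and decreases by at most one at each step. It therefore equals $k+1$ at some index $s$ that precedes all its visits to $k$. Hence
$$p_k\le r^{s+1}+\dots+r^{d-1}\le r^s\le p_{k+1}.$$
The argument for $q$ is symmetric.

(b) The function $G^\pi$ is affine in $\theta$ on each interval $[y_l,y_{l+1}]$. It suffices to treat $\theta=y_h$ with $\kappa+1\le h\le n-\kappa$. Then $g_l^+=y_{l+1}-y_l$ for $l\ge h$, and $g_l^-=y_{l+1}-y_l$ for $l<h$.

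Call lowering $k$ *allowed* if $k>h$, and raising $j$ *allowed* if $j<h$. An allowed move from $(j_s,k_s)$ reduces the width by at most $g^+_{k_s-1}+g^-_{j_s}$. The same holds for the two moves together, if both are allowed. Both are allowed when $s<\kappa$.

We construct a peeling $\pi'$ whose pair of index $s+1$ is obtained from $(j_s,k_s)$ by allowed moves, for every $s<d$. If all moves of $\pi$ are allowed, take $\pi'=\pi$.

Otherwise, let the first forbidden move start at index $s^*\ge\kappa$. By symmetry, assume that it lowers $k_{s^*}\le h$. For $s^*\le s<d$ we then have $j_s<k_s\le h$, so raising $j_s$ is allowed. Let $\pi'$ agree with $\pi$ up to index $s^*$, and set
$$(j'_{s+1},k'_{s+1})=(j_s+1,k_s),\qquad s^*\le s<d .$$
This inserts one raising move into $\pi$ and deletes its last move, so $\pi'$ is a peeling.

In both cases, using $w'_0=D$ and $w'_d=0$,
$$G^\pi\ge\sum_{s<d}r^s(w_s-w'_{s+1})=V^\pi-\frac{V^{\pi'}-D}{r}\ge V^\pi-\frac{V-D}{r}.\qquad∎$$

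We repeatedly use the fact that two locally absolutely continuous functions have equal derivatives almost everywhere on the set where they coincide. Thus, for almost all $t$, $\dot y_k=\dot x_i$ whenever $i\in H$ and $y_k=x_i$. Likewise, a finite maximum or minimum has the derivative of any function attaining it.

**Proof of (8) and (9).** Fix such a time, at which (4) also holds. Label the healthy agents by rank, choose $\pi$ with $V^\pi=V$, and take $\theta$ from Lemma 1. Since $\sum p_k=\sum q_k=C$, inequality (4) gives
$$\dot V=\sum_k(p_k-q_k)\dot y_k\le\beta(CD-V)-\alpha\sum_k(p_kv_k+q_ku_k).$$

Let $1\le a\le n-1$. The levels in $(\max\{\theta,y_{n-a}\},M]$ are covered as in Lemma 1, and only the top $a$ agents can cover them. Therefore
$$\sum_{k>n-a}v_k\ \ge\ M-\max\{\theta,y_{n-a}\}=\sum_{k>n-a}g^+_{k-1}.$$
By Lemma 2(a), $p$ is a non-negative combination of the indicators of the sets $\{k>n-a\}$. It follows that $\sum_kp_kv_k\ge\sum_{s<d}r^sg^+_{k_s-1}$. Symmetrically, $\sum_kq_ku_k\ge\sum_{s<d}r^sg^-_{j_s}$. Lemma 2(b) now yields
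$$\dot V\le-\Big(\alpha+\beta-\frac\alpha r\Big)V-\Big(\frac\alpha r-\beta C\Big)D . \tag{10}$$

First take $r=r_d$, which is admissible because $\alpha\le\beta$. Then $rC=\alpha/\beta$, so the second bracket in (10) vanishes. The first equals $\beta(rC+1-C)=\lambda_d$. Thus $\dot V\le-\lambda_dV$, and (8) follows from $D\le V\le CD$ and $C\le1+\alpha/\beta$.

Next take $r=\alpha/(\alpha+\beta)<r_d$. The first bracket vanishes and $\beta C=(\alpha+\beta)(1-r^d)$, so $\dot V\le-(\alpha+\beta)r^dD$. Integration gives
$$\int_0^\infty D\,dt\le\frac{C\,D(0)}{(\alpha+\beta)r^d}=\frac{r^{-d}-1}{\beta}D(0),$$
which is (9). ∎

**Proof of the bound in Theorem 3.** Suppose first that $|F|=f$, so that $n=N-f\ge2f+1$. Replace each $j\in F$ by copies $(j,i)$, $i\in H$, and use the copy $(j,i)$ in the transitions into $i$. A Byzantine attack becomes a malicious attack on this *split net*.

In the split net $H$ is a siphon, and every controlled siphon is an $F$-controlled siphon of the original net. The split net is therefore robustly consensuable.

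If $S\subset H$ and $|S|\le f$, no transition has all its inputs in $S$. Then $H\setminus S$ is an $F$-controlled siphon, so $S$ is not one. Hence $\sigma\ge f+1$, and
$$d\le\max\{n-f-1,\lfloor n/2\rfloor\}=N-2f-1 .$$
The bound follows from (8).

If $|F|<f$, fix $t$ and choose $N-f$ healthy agents that include those attaining $M(t)$ and $m(t)$, one for each. Regard all other agents as faulty. Condition (5) is unaffected, so the first case applies. ∎

**Proof of Theorem 1.** (i) By (4), $\dot M\le0\le\dot m$ almost everywhere. Let $e_1\le\dots\le e_n$ be the sorted distances $\min\{M-x_i,x_i-m\}$, $i\in H$. Then $e_1=e_2=0$. Put $e_{n+1}=D/2$ and, for $2\le k\le n$,
$$\gamma_k=e_{k+1}-e_k,\qquad E_k=e_1+\dots+e_k .$$
The quantity $E_k$ is the minimum of
$$\sum_{i\in A}(M-x_i)+\sum_{i\in B}(x_i-m)$$
over disjoint non-empty $A,B\subset H$ with $|A|+|B|=k$. For a minimizing pair, the summands are $e_1,\dots,e_k$, and every other healthy agent has distance at least $e_{k+1}$.

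We claim that $\max_Av_i\ge\gamma_k$ or $\max_Bu_i\ge\gamma_k$. We may assume $\gamma_k>0$ and, by symmetry, $\theta\le(m+M)/2$. A level $\xi\in(M-e_{k+1},M-e_k]$ lies above the midpoint, hence above $\theta$. The healthy agents with $x_i\ge\xi$ are exactly those of $A$. By Lemma 1, one of them has $v_i>x_i-\xi\ge M-e_k-\xi$. Letting $\xi$ decrease to $M-e_{k+1}$ proves the claim.

Together with (4), the claim gives, almost everywhere,
$$\dot E_k\ \ge\ n\dot D-n\,\omega(e_k)+\rho(\gamma_k).$$
Since $0\le E_k\le nD$, integration yields
$$\int_0^T\rho(\gamma_k)\,dt\le n\Delta+n\int_0^T\omega(e_k)\,dt. \tag{11}$$

For $z\ge0$ define
$$\chi(z)=\inf_{0<\delta\le\Delta}\Big[\omega(n\delta)+\frac{\omega(n\Delta)}{\rho(\delta)}\,z\Big],\qquad \Gamma_T(z)=z+n\chi(z)+\frac{n\Delta}T .$$
The function $\chi$ is concave and non-decreasing, and it tends to $0$ as $z\to0$. Considering $s\le\delta$ and $s>\delta$ separately shows that $\omega(ns)\le\chi(\rho(s))$ for $s\in[0,\Delta]$.

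Let $Z_1=0$ and $Z_k=\sum_{l=2}^k\rho(\gamma_l)$, and let $\bar Z_k$ be the mean of $Z_k$ over $[0,T]$. Since $e_k=\sum_{l=2}^{k-1}\gamma_l$, we have $\omega(e_k)\le\chi(Z_{k-1})$. By (11) and Jensen's inequality, $\bar Z_k\le\Gamma_T(\bar Z_{k-1})$.

The $\gamma_k$ sum to $D/2$, and $D$ is non-increasing. Consequently
$$\rho\Big(\frac{D(T)}{2n}\Big)\le\bar Z_n\le\Gamma_T^{\circ(n-1)}(0),$$
where the exponent denotes iteration. The right-hand side tends to $0$ as $T\to\infty$. Once it is below $\rho(\varepsilon/(2n))$, we have $D(T)<\varepsilon$.

(ii) Let the initial states and inputs lie in a compact interval $J$, and put $K=J^{\mathcal N}$. By (3), $\dot M\le0\le\dot m$, so solutions remain in $K$ and exist for all $t\ge0$.

Let $\omega$ be the modulus of continuity of $\psi$ on $K$ in the maximum norm. Set $\rho(0)=0$. For $s>0$, let $\rho(s)$ be the minimum of $1$ and all values $|\psi_i(z)|$, with $z\in K$ and $i\in H$, such that
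$$z_i=M(z),\ v_i(z)\ge s\qquad\text{or}\qquad z_i=m(z),\ u_i(z)\ge s .$$
This function is non-decreasing. It is positive for $s>0$ by (3) and compactness.

Given $x\in K$ and $i\in H$, obtain $z\in K$ by lowering to $x_i$ all healthy states above $x_i$. Then $z_i=M(z)$ and $v_i(z)=v_i(x)$, so
$$\psi_i(x)\le\psi_i(z)+\omega(M-x_i)\le\omega(M-x_i)-\rho(v_i).$$
The other half of (4) is symmetric. By (i), the nested intervals $[m(t),M(t)]$ shrink uniformly to a point.

For the converse, suppose first that $S_1,S_2$ are disjoint controlled siphons with disjoint switches $F_1,F_2$. Hold $F_1$ at $1$ and the other faulty agents at $0$. Consider the states $x_H\in[0,1]^H$ that equal $1$ on $S_1$ and $0$ on $S_2$. At these states, $\varphi_{I\to i}=0$ for all transitions into $S_1\cup S_2$, and no other component of (2) points out of $[0,1]$. By Nagumo's theorem this set is invariant, so consensus fails.

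Suppose instead that $H$ is not a siphon, so that $I\to i$ for some $I\subset F$ and $i\in H$. Let all faulty agents follow $\sin t$, and assume $x_H(t)\to\bar x\mathbf 1$. Choose $w\in\{-1,1\}$ different from $\bar x$. At the state $(\bar x\mathbf 1_H,w\mathbf 1_F)$, each argument of $\Phi_i$ is $0$ or $w-\bar x$, and at least one is non-zero. Thus $\Phi_i\ne0$ there. By continuity, $\dot x_i$ keeps one sign and stays bounded away from zero on arbitrarily late intervals of a fixed length. This contradicts convergence. ∎

In the split net, disjoint $F$-controlled siphons have disjoint switches, namely the copies addressed to them. The converse therefore also shows that Definition 5 is necessary for a network (2) to tolerate any $f$ Byzantine agents.

## 5 Examples and optimality

We now complete the proofs of Theorems 2 and 3. In both constructions, $H$ consists of a base $B$ and a chain $c_1,\dots,c_d$, and $c_0$ denotes a fixed agent of $B$. We consider states with
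$$x_B=0\le x_{c_1}\le\dots\le x_{c_d}\le1 .$$
We shall choose the net and the attack so that, at these states, the base feels no pull and
$$u_{c_k}=x_{c_d}-x_{c_k},\qquad v_{c_k}=x_{c_k}-x_{c_{k-1}}\qquad(1\le k\le d). \tag{12}$$

Under (6), the gaps $z_k=x_{c_k}-x_{c_{k-1}}$, whose sum is $D$, then obey
$$\dot z_1=\beta D-(\alpha+\beta)z_1,\qquad \dot z_k=\alpha z_{k-1}-(\alpha+\beta)z_k\quad(2\le k\le d). \tag{13}$$
This system preserves non-negative gaps and has $\dot D=-\alpha z_d\le0$. Its solutions therefore remain among the states considered.

Take $r=r_d$. Since $\beta\sum_{k=1}^dr^k=\alpha$ and $\lambda_d=\alpha+\beta-\alpha/r$, the functions $z_k=r^ke^{-\lambda_dt}$ solve (13). They give $D(t)=e^{-\lambda_dt}D(0)$.

For the integral, start from $z_1=1$ and $z_k=0$ for $k\ge2$. Let $J_k=\int_0^\infty z_k\,dt$, which is finite by (9), and take $r=\alpha/(\alpha+\beta)$. Integrating (13) gives $J_k=r^{k-1}J_1$ and $(\alpha+\beta-\beta C)J_1=1$. Hence
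$$\int_0^\infty D\,dt=CJ_1=\frac{C}{(\alpha+\beta)r^d},$$
which is equality in (9). It remains to realize (12).

**The net for Theorem 2.** Let $|B|=\sigma\le(n+1)/2$, so that $d=n-\sigma$. Use the transitions

- $\{c_{k-1}\}\to c_k$ for $1\le k\le d$, and $\{c_d\}\to c_k$ for $1\le k<d$;
- $\{b'\}\to b$ for distinct $b,b'\in B$;
- $\{c_d,j\}\to b$ for $j\in F$ and $b\in B$.

The set $H$ is a siphon. A controlled siphon that contains $c_k$, $k\ge1$, contains $c_{k-1}$, and one that meets $B$ contains $B$. Thus all controlled siphons contain $B$, which is itself $F$-controlled. The net is robustly consensuable, and its smallest controlled siphon has $\sigma$ agents. If the faulty agents stay at $0$, the base feels no pull and (12) holds. This completes the proof of Theorem 2. ∎

**The net for Theorem 3.** Let $|F|=f$, $|B|=f+1$ and $d=N-2f-1$. Use all transitions $I\to i$ with $|I|=f+1$, subject to two restrictions:

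- if $i\in B$, then $I$ meets $B\cup F$;
- if $i=c_k$ with $k\ge2$, then $I$ meets $\{c_{k-1},\dots,c_d\}\cup F$.

To check Definition 5, let $F'\subset\mathcal N$ be any fault set with $|F'|\le f$. Let $S\subset\mathcal N\setminus F'$ be an $F'$-controlled siphon, and put $R=\mathcal N\setminus(S\cup F')$. No transition into $S$ has all its inputs in $R$. We claim that $|R|\ge f+1$ forces $S=B$.

Assume $|R|\ge f+1$. The agents of $F\cup\{c_1\}$ are unrestricted, so none of them lies in $S$. An $(f+1)$-subset of $R$ that met $F$ would be an input set for every agent of $S$, so $R\cap F=\emptyset$. Thus $F\subset F'$, and hence $F'=F$.

If $S$ met the chain, its first chain agent $c_k$ would have $k\ge2$ and $c_{k-1}\in R$. This would give a transition from $R$ into $c_k$. So $S\subset B$. Similarly $R\cap B=\emptyset$, which proves the claim.

If $|R|\le f$, then $|S|\ge N-2f\ge f+1$. So every $F'$-controlled siphon has at least $f+1$ agents. If two were disjoint, each would lie in the set $R$ of the other, and both would equal $B$. This is impossible, so Definition 5 holds.

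Now let the agents of $F$ send $0$ to the base and $1$ to the chain. The base feels no pull. Every input set contains a healthy agent, so $u_{c_k}\le x_{c_d}-x_{c_k}$. For $k<d$, the set $F\cup\{c_d\}$ gives equality.

Every input set of $c_k$ contains a value at least $x_{c_{k-1}}$. The set consisting of $c_{k-1}$ and $f$ further agents of $B$ has exactly this maximum. Hence (12) holds, which completes the proof of Theorem 3. ∎

**The grid of [1].** In the $3\times3$ grid of [1, Section 5], each agent is jointly influenced by the rest of its row and by the rest of its column. This net is robustly consensuable for one faulty agent. Each member of a controlled siphon $S$ needs a row partner and a column partner in $S\cup F$, which gives $\sigma=3$. Thus $n=8$ and $d=5$.

The additive rule with unit coefficients has $\alpha=1$ and $\beta=2$. Under every malicious attack by one agent, Theorem 2 gives
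$$D(t)\le1.5\,e^{-0.0083\,t}D(0),\qquad\int_0^\infty D\,dt\le121\,D(0).$$
We do not claim that these bounds are tight for the grid.

## 6 Comparison with ARC-P protocols

In ARC-P [8], agent $i$ discards the $f$ largest received values above its own, or all of them if there are fewer. It treats the values below its own symmetrically. It then moves by $\sum_ja_{ij}(t)(x_j-x_i)$, summed over the retained values. Suppose these weights are at least $\alpha$ and sum to at most $\beta$.

Take as transitions into $i$ all $(f+1)$-subsets of its in-neighbours. The retained values lie in $[x_i-v_i,x_i+u_i]$, and each endpoint different from $x_i$ is retained. Hence (5) holds. The same is true for the increments of Algorithm 1 of [13], which discards exactly $f$ values at each end.

A digraph is $(f+1,f+1)$-robust [8] if, for any two disjoint non-empty sets, the members with at least $f+1$ in-neighbours outside their own set either fill one of the sets or number at least $f+1$. This implies robust consensuability for $|F|\le f$. Indeed, for disjoint controlled siphons $S_1,S_2$ with disjoint switches $F_1,F_2$, all such members of $S_1\cup F_1$ and $S_2\cup F_2$ would be faulty. Theorem 2 therefore applies to continuous-time ARC-P on these graphs.

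These algorithms are often run in discrete time, where the same Lyapunov function works.

**Theorem 4.** *Replace $\dot x_i$ by $x_i(t+1)-x_i(t)$ in (4), (5) and (6), and assume $0<\alpha\le\beta$ and $\alpha+\beta\le1$. Then (8) and the bound of Theorem 3 hold, under the respective hypotheses, with $e^{-\lambda t}$ replaced by $(1-\lambda)^t$. The nets of Section 5 attain these factors.*

**Proof.** Let $S\subset H$ have $a\le n-1$ agents, and put $\delta=\sum_{k>n-a}y_k-\sum_{i\in S}x_i$. Then $\delta$ is the integral over $\xi$ of the non-negative integer
$$|\{k>n-a:y_k\ge\xi\}|-|\{i\in S:x_i\ge\xi\}| .$$
Each $\xi\in(\max\{\theta,y_{n-a}\},M]$ is covered by some agent as in Lemma 1. Either that agent belongs to $S$, or this integer is at least one. Thus
$$\delta+\sum_{i\in S}v_i\ge\sum_{k>n-a}g^+_{k-1}.$$
Choose for $S$ the top $a$ agents at time $t+1$. Since $1-\beta\ge\alpha$, we obtain
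$$\sum_{k>n-a}y_k(t+1)\le\sum_{k>n-a}\big[(1-\beta)y_k+\beta M-\alpha g^+_{k-1}\big],$$
with the right-hand side evaluated at time $t$. A symmetric inequality holds for the bottom $a$ agents.

Take $r=r_d$. By Lemma 2, every peeling satisfies
$$\begin{aligned}V^\pi(t+1)&\le(1-\beta)V^\pi+\beta CD-\alpha G^\pi\\&\le(1-\alpha-\beta)V^\pi+\beta CD+\frac\alpha r(V-D)\ \le\ (1-\lambda_d)V .\end{aligned}$$
This proves the analogue of (8). The reduction used for Theorem 3 is unchanged. Finally, $z_k=r_d^k(1-\lambda_d)^t$ solves the discrete version of (13). ∎

For the net above, Definition 5 is the graph condition of [13]. If $\alpha\le1/2$ is the smallest weight of Algorithm 1 there, we may take $\beta=1-\alpha$. The analysis in [13, Section 5] gives contraction by $1-\alpha^l/2$ over blocks of $l\le N-f-1$ steps. Theorem 4 gives, at every step,
$$D(t)\le2\big(1-(1-\alpha)\alpha^{N-2f-1}\big)^tD(0).$$

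## 7 Conclusions

Robust consensuability guarantees convergence, uniformly on bounded sets, for every continuous network that satisfies the sign condition. Under linear gain bounds it guarantees an explicit exponential rate, which is optimal for each siphon size $\sigma\le(n+1)/2$. The same method gives the exact worst-case rate of sector-bounded protocols on nets that tolerate any $f$ Byzantine agents. It also applies in discrete time when $\alpha+\beta\le1$.

Our slowest networks use the rule (6), so the optimal rate for additive rules, and for ARC-P itself, may be larger. We also leave open the exact rate for nets that must tolerate every set of $f$ malicious agents but need not tolerate Byzantine ones.
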